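# Analytic Functions of n Variables That Are Not Superpositions of Cⁿ⁻¹ Functions of Fewer Variables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Kolmogorov–Arnold theorem builds every continuous function from univariate functions and addition. It underlies universality results for quadratic networks and for Kolmogorov–Arnold networks. Its building blocks are rough, and one may hope that greater depth or richer neurons would let a smooth target use smooth blocks. We study networks of any size and depth with $n\ge3$ inputs, whose gates are arbitrary $C^{n-1}$ functions of $n-1$ variables. We consider three questions:

(1) Can rough functions in a linear superposition be replaced with regular ones?
(2) Must a smooth function computed by such a network satisfy an algebraic differential equation?
(3) Can such networks represent every analytic function?

Our three theorems answer the first two questions positively, on sets of positive measure, and the third negatively. Thus Hilbert's thirteenth problem has an explicit entire counterexample in every dimension $n\ge 3$, at a finite order of smoothness independent of the size of the network.

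## 1. Introduction

Hilbert's thirteenth problem [2] asks whether functions of several variables can be assembled from functions of fewer variables. Kolmogorov and Arnold [3] showed that continuous building blocks always suffice. Fan, Xiong and Wang [1] combined this theorem with polynomial factorization to obtain a universal quadratic network. The size of their network depends on how well the building blocks can be approximated by polynomials, and therefore on their smoothness. Liu et al. [8] raise the same issue when they ask whether deeper Kolmogorov–Arnold representations can be made smoother.

Two classical obstructions are known. Hilbert [2] and Ostrowski [4] differentiate a superposition many times and eliminate its gates. The number of derivatives grows with the size of the superposition, so the argument gives nothing for a fixed class $C^k$. Vitushkin [5] treats fixed smoothness: if $n/r>n'/r'$ and $r'\ge1$, some $C^r$ function of $n$ variables is not a superposition of $C^{r'}$ functions of $n'$ variables. For $n'=r'=n-1$ this requires $r<n$, and it never yields an infinitely differentiable target. Analytic targets with finitely smooth gates escape both methods; see [7] for the history.

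Our contribution is to settle this case for $C^{n-1}$ gates in every dimension $n\ge3$. The first theorem recovers one derivative in a linear superposition. The second uses this recovery after each differentiation, so that Ostrowski's elimination can run for arbitrarily many steps. The third gives an explicit entire function that no such network represents. We know of no published result for analytic targets, unrestricted superpositions and a fixed finite order of smoothness.

The closest earlier work is that of Vitushkin and Henkin [6]. They treat linear superpositions $\sum p_i\,w_i(q_i)$ with fixed coefficients and fixed $C^1$ inner functions. In our Theorems 2 and 3, the wiring and every gate may depend on the target. Filom, Kording and Farhoodi [9] derive differential constraints for smooth networks, and Járai [10] obtains regularity for functional equations by averaging. We borrow Krener's accessibility argument [11], the connected-kernel expansion of Weinberg and van Winter from many-body spectral theory [12], and the two-norm inequality of Ionescu Tulcea and Marinescu [13].

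## 2. Preliminaries

Throughout, $n\ge3$ and $k=n-1$. The letter $C$ denotes constants that may change from line to line.

**Superposition:** A *$C^k$ superposition of size $N$* on an open set $U\subset\mathbb R^n$ is a sequence of functions $q_1,\dots,q_N$. Each $q_j$ is a $C^k$ function, called a gate, of at most $n-1$ of the functions $x_1,\dots,x_n,q_1,\dots,q_{j-1}$. The superposition represents $q_N$. Sums and products are gates, so conventional and quadratic networks with $C^k$ activations are included, whatever their fan-in.

**Brackets and Tangency:** A bracket of length $l$ has the form $[X_1,[X_2,\dots,X_l]\dots]$. Suppose that $C^1$ vector fields $Y,Y'$ are tangent to a $C^2$ submanifold $\mathcal M$ on a measurable set $Z\subset\mathcal M$. Then $[Y,Y']$ is tangent almost everywhere on $Z$. Indeed, if a $C^2$ function $\phi$ vanishes on $\mathcal M$, then $Y\phi$ and $Y'\phi$ vanish on $Z$. Their derivatives along $\mathcal M$ therefore vanish at density points of $Z$.

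**Whitney Extension [14]:** For nonempty $G\subset\mathbb R^n$ there is a linear extension operator on bounded Lipschitz functions with $\|\operatorname{ext}g\|_\infty\le\|g\|_\infty$ and $\operatorname{Lip}(\operatorname{ext}g)\le C_n\operatorname{Lip}(g)$.

**Measurable Selection [15]:** The projection of a Borel subset of a product of Polish spaces is universally measurable. Over this projection the subset has a universally measurable section (Jankov–von Neumann).

**Gap:** The gap of a Hilbert space operator $L$ is $\inf\{\|Lw\|:w\perp\ker L,\ \|w\|=1\}$. It is positive exactly when $L$ has closed range. In that case $L^+$ denotes the bounded pseudoinverse.

**Jacobian Criterion:** If $x\in\mathbb R^a$ satisfies $b$ polynomial equations over a subfield $\mathbb K\subset\mathbb R$, with linearly independent gradients at $x$, then $\mathbb K(x)$ has transcendence degree at most $a-b$ over $\mathbb K$.

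## 3. Three Theorems

We state the theorems together and then prove them in turn.

***Theorem 1:*** *Given finitely many $C^k$ submersions from a nonempty open set $U\subset\mathbb R^n$ to $\mathbb R^{n-1}$, there is a nonempty open $U'\subset U$ with the following property. Let $T_1,\dots,T_m$ be chosen from these submersions, with repetition allowed. Suppose that*
$$S=\sum_{i=1}^m p_i\cdot(w_i\circ T_i)\tag{1}$$
*on a set $D_0\subset U'$ of positive measure, where $S,p_i$ are Lipschitz and the $w_i$ are Borel. Then there are Lipschitz functions $w_i$ for which (1) holds on a subset of $D_0$ of positive measure.*

***Theorem 2:*** *For every $n\ge3$ and $N$ there is $K=K(n,N)$ with the following property. If $f\in C^\infty(U)$ is represented by a $C^{n-1}$ superposition of size at most $N$, then some nonzero polynomial $P$ with integer coefficients satisfies*
$$P\big((\partial^\alpha f)_{|\alpha|\le K}\big)=0$$
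*on a set of positive measure.*

***Theorem 3:*** *Assign distinct primes $\pi_\alpha$ to the multi-indices $\alpha\in\mathbb N^n$. The entire function*
$$F(x)=\sum_\alpha e^{1/\sqrt{\pi_\alpha}}\,\frac{x^\alpha}{\alpha!}$$
*is not a superposition of $C^{n-1}$ functions of fewer than $n$ variables on any nonempty open set. Its Taylor polynomials at the origin of degree at least $K(n,N)$ have no such representation of size at most $N$.*

### 3.1 Theorem 1

**Key Idea for Proving Theorem 1:** Write (1) as $Lw=S$. The operator $LL^*$ is a sum of weighted averages along curves. Repeated averaging along several families of curves spreads mass over the leaves that they generate (Lemmas 1 and 2). This leaves only finitely many small singular values on each leaf, and a careful trimming of the domain gives $L$ a closed range (Lemmas 3–6). We then transfer this spectral information from $L^2$ to Lipschitz functions (Lemmas 7 and 8).

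Shrink $U$ so that each submersion $T_i$ extends to a $C^k$ chart $(T_i,\tau_i)$. The field $X_i=\partial/\partial\tau_i$ is $C^{k-1}$, and its flow is $C^k$.

**Lemma 1:** There is a nonempty open $U'\subset U$ on which the following holds for every nonempty set $I$ of indices. The brackets of length at most $k$ of the $X_i$, $i\in I$, span a distribution $\Delta_I$ of constant dimension $d_I$. There is a $C^k$ chart $(y_I,\tau_I)\in\mathbb R^{n-d_I}\times\mathbb R^{d_I}$ with $\ker dy_I=\Delta_I$.

*Proof:* We treat the sets $I$ successively, shrinking $U$ each time. We may assume that the span $\Delta^l$ of the brackets of length at most $l$ has constant dimension for each $l\le k$.

If $\dim\Delta^1=1$, then $\Delta^2=\Delta^1$. If $\dim\Delta^1\ge2$ and the dimensions increase strictly, then $\Delta^k=\mathbb R^n$ and the identity chart works. So assume $\Delta^{l+1}=\Delta^l$ for some $l<k$. Then $\Delta_I=\Delta^l$ is a $C^1$ distribution with $[X_i,\Delta_I]\subset\Delta_I$, so the flows of the $X_i$ preserve it.

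Let $r$ be maximal such that some composition of $r$ of these flows, started at some point $z$, is somewhere an immersion in the $r$ time variables. Its image is tangent to $\Delta_I$, so $r\le d_I$. By maximality every $X_i$ is tangent to the local image, and hence so are the brackets. Thus $r=d_I$. Letting $z$ vary in a transversal to $\Delta_I$ gives a local $C^k$ diffeomorphism, whose inverse is the chart. ∎

Now fix the data of (1). From here on, $I$ and $J$ are nonempty subsets of $\{1,\dots,m\}$, and $y_{\{i\}}=T_i$. Let $\Omega$ be a small ball around a density point of $D_0$. Passing to a subset, we assume that $D_0$ is Borel and relatively compact in $\Omega$, and that the $w_i$ are bounded.

An *$I$-leaf* is a set $\Omega\cap\{y_I=y\}$ with the measure $d\tau_I$. Let $\Phi^I(z,s)$ be the point obtained from $z$ by adding $s$ to $\tau_I$. For $z\in\Omega$ put
$$E_Ig(z)=\int(1_\Omega g)(\Phi^I(z,s))\,ds .$$
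We take $\Omega$ so small that all leaves have measure at most $1$, and that every $J$-leaf lies in an $I$-leaf when $J\subset I$. In that case Fubini's theorem gives $E_IE_Jg\le CE_Ig$ for $g\ge0$.

A *word* is a sequence $\omega=(J_1,\dots,J_l)$, and a *factor* is a consecutive subsequence. A word defines paths $z_0=z$, $z_t=\Phi^{J_t}(z_{t-1},s_t)$. Put $\Phi^\omega(z,s)=z_l$ and $E_\omega=E_{J_1}\cdots E_{J_l}$.

A word with union $I$ is *full* if $I$ is one of its letters, or if it splits into $n$ consecutive blocks each having union $I$. A *contraction* replaces a full factor of length between $2$ and $n^{m+1}$ by its union.

**Lemma 2:** The following hold if $\Omega$ is small enough.

(a) Let $\omega$ be full, with union $I$ and length at most $n^{m+1}$, and let $\varepsilon>0$. There is a smooth function $0\le\chi(z,s)\le1$ such that, for every $z$, the integral of $1-\chi$ over paths in $\Omega$ is at most $\varepsilon$. For each bounded $\kappa$ supported on such paths,
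$$\int\chi\kappa\,g(\Phi^\omega(z,s))\,ds=\int\tilde\kappa(z,t)\,g(\Phi^I(z,t))\,dt,$$
where $\sup|\tilde\kappa|\le C_\varepsilon\sup|\kappa|$, and $\tilde\kappa$ is Lipschitz if $\kappa$ is.

(b) Every word contracts to one of length less than $n^m$. Every full word with union $I$ contracts to $(I)$.

(c) If $\omega$ contracts to $\omega'$, then for every $\varepsilon>0$ there is $C$ such that $E_\omega g\le\varepsilon+CE_{\omega'}g$ for all Borel $0\le g\le1$.

*Proof:* (a) Fix $z\in\overline\Omega$, and let $s$ range over a small closed box containing the parameters of all paths in $\Omega$. We claim that $s\mapsto\Phi^\omega(z,s)$ has rank $d_I$ almost everywhere. This is clear if $I$ is a letter.

Otherwise, suppose that the rank is smaller on a set of positive measure. The rank of $(s_1,\dots,s_t)\mapsto z_t$ is nondecreasing in $t$. It therefore stays at some value $1\le r<d_I$ across one of the $n$ blocks. On a set of positive measure we can fix this block, the value $r$, and $r$ earlier coordinates of $s$ that realize the rank. By Fubini's theorem we can freeze all the other coordinates.

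The starting point of the block now runs locally over an $r$-dimensional $C^k$ submanifold $\mathcal M$. For each $i\in I$, choose a letter of the block containing $i$. Let $Y_i$ be the pullback of $X_i$ by the frozen steps of the block up to that letter. Since the rank does not increase, all the $Y_i$ are tangent to $\mathcal M$ on a set of positive measure. Their brackets of length at most $k$ are then tangent almost everywhere on that set. But for small $\Omega$ the $Y_i$ are $C^{k-1}$-close to the $X_i$, so these brackets span at least $d_I$ dimensions. This contradiction proves the claim.

The set of pairs $(z,s)$ of deficient rank is compact and has null slices. Its small neighborhoods therefore have uniformly small slices. Take $\chi$ to vanish near this set and to equal $1$ outside a small neighborhood. A finite partition of unity and changes of variables give $\tilde\kappa$. The Jacobians are $C^1$ because $k\ge2$.

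(b) A word of length $n^r$ whose union has at most $r$ elements contains a full factor of length at least $2$. This is clear for $r=1$. For $r>1$, cut the word into $n$ equal blocks. Either some block has a union with fewer than $r$ elements, and induction applies, or the word is full. This proves the first assertion.

For the second, contract each of the $n$ blocks and then the whole word. If $I$ is a letter, absorb its neighbors one at a time.

(c) For one contraction this follows from (a) and $E_J1\le1$. The property is transitive. ∎

The next lemma enlarges a discarded set so that every surviving leaf loses little measure.

**Lemma 3:** For every $I$ and $\delta>0$ there is a monotone operation $Z\mapsto Z^*\supset Z$ on Borel subsets of $\Omega$ such that
$$E_J1_{Z^*}\le\delta\ \text{ on }\Omega\setminus Z^*\quad(J\subset I),\qquad E_I1_{Z^*}\le C_\delta E_I1_Z .$$
Changing $Z$ by a null set changes $Z^*$ by a null set.

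*Proof:* Let $\mathcal W$ be the set of words in subsets of $I$ that have no full factor of length at least $2$, including the empty word. This set is finite, and adjacent letters of its words are incomparable under inclusion. Give a word the weight $\sum_t n^{m|J_t|}$.

Let $\omega=(J_1,\dots,J_l)\in\mathcal W$, and suppose that $\omega$ is empty or $J\not\subset J_1$. Contract full prefixes of $J\omega$ for as long as possible. The result is a word
$$\omega'=(H,J_{t+1},\dots,J_l)\in\mathcal W,\qquad H=J\cup J_1\cup\dots\cup J_t .$$
The set $H$ strictly contains each of $J_1,\dots,J_t$, and $t<n^m$. Hence $\omega'$ has greater weight than $\omega$.

By Lemma 2(c), we can choose thresholds $\theta_\omega>0$ in order of increasing weight, starting with $\theta_\emptyset=1/2$, so that for all such $J,\omega,\omega'$ and all $0\le g\le1$,
$$E_{\omega'}g(z)\le\theta_{\omega'}\quad\Longrightarrow\quad E_{J\omega}g(z)\le\delta\theta_\omega/|\mathcal W| .$$
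Put $Z_\omega=\{E_\omega1_Z>\theta_\omega\}$ and $Z^*=\bigcup_{\omega\in\mathcal W}Z_\omega$.

Let $z\notin Z^*$. If $J\subset J_1$, then $Z_\omega$ is a union of $J$-leaves, so $E_J1_{Z_\omega}(z)=0$. Otherwise Markov's inequality gives $E_J1_{Z_\omega}(z)\le\delta/|\mathcal W|$. Summing proves the first bound. The second follows from $1_{Z_\omega}\le E_\omega1_Z/\theta_\omega$. The last assertion follows from Fubini's theorem. ∎

For Borel $D\subset\Omega$ define
$$L_{I,D}:\bigoplus_{i\in I}L^2(T_i(\Omega))\to L^2(D),\qquad L_{I,D}w=\sum_{i\in I}p_i\,(w_i\circ T_i),$$
and put $A_{I,D}=L_{I,D}L_{I,D}^*=\sum_{i\in I}A_{i,D}$. We omit subscripts that are fixed. Since $y_I$ factors through each $T_i$ with $i\in I$, these operators are direct integrals of operators on the $I$-leaves.

Call $B\subset D$ *$\delta$-thick in $D$* if $E_{\{i\}}1_{D\setminus B}\le\delta$ almost everywhere on $B$, for each index $i$ under consideration.

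**Lemma 4:** Let $B$ be $\delta$-thick in $D$. The following hold globally, and likewise on an individual $I$-leaf.

(a) If $w\perp\ker L_B$, then $w\perp\ker L_D$ and $\|L_Dw\|_{L^2(D\setminus B)}\le C\sqrt\delta\,\|w\|$. In particular, the gap decreases by at most $C\sqrt\delta$.

(b) The spectrum of $A_B$ lies within $C\sqrt\delta$ of that of $A_D$.

*Proof:* We have $\ker L_D\subset\ker L_B$. Any $w_i$ supported on curves where $E_{\{i\}}1_{D\setminus B}>\delta$ lies in $\ker L_B$. So the components of $w$ vanish on these curves, and Fubini's theorem gives (a).

For $g\in L^2(B)$, extended by zero, apply (a) to $w=L_B^*g=L_D^*g$. This gives $\|A_Dg-A_Bg\|\le C\sqrt\delta\|g\|$, and (b) follows by self-adjointness. ∎

**Lemma 5:** Suppose that $L_{J,D}$ has closed range for all $J\subsetneq I$. Then there are $c>0$ and $r_0$ such that, on almost every $I$-leaf, the spectral subspace of $L_{I,D}^*L_{I,D}$ for $(0,c^2)$ has dimension at most $r_0$.

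*Proof:* If $|I|=1$, the space of unknowns on a leaf is one-dimensional. So let $I=\{1,\dots,r\}$ with $r\ge2$, and write $L=L_I$.

Call a leafwise operator *uniformly compact* if, for every $\varepsilon>0$, almost all its fibers lie within $\varepsilon$ of operators of uniformly bounded rank. This property is preserved by sums, norm limits, and multiplication by bounded leafwise operators.

Let $W$ be a product of operators $A_i$ in which every $i\in I$ occurs. Then $(W^*W)^n$ is pointwise dominated by $CE_\omega$ for a full word $\omega$. By Lemma 2(b,c), it has a kernel along the $I$-leaves with uniformly integrable rows. Truncate this kernel. The bounded part has fibers of bounded Hilbert–Schmidt norm. The remainder is small on $L^\infty$ and bounded on $L^1$, hence small on $L^2$. Thus $(W^*W)^n$ is uniformly compact, and so is $W$.

Operators of the form $1-QL-\Pi$, with $Q,\Pi$ bounded and leafwise and $L\Pi=0$, are closed under multiplication. Let $P_j$ be the projection onto the $j$th unknown. Taking $Q=L_{I\setminus j}^+$, and taking $\Pi$ to be the projection onto $\ker L_{I\setminus j}$, shows that
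$$M_j=P_j-L_{I\setminus j}^+L_j$$
has this form. So does $M=M_1\cdots M_r$. Using $L_J^+=L_J^*A_J^+$, we find
$$M=\pm M_1L_1^*\,A_{I\setminus2}^+A_2A_{I\setminus3}^+\cdots A_{r-1}A_{I\setminus r}^+\,L_r ,$$
where the middle product is just $A^+_{I\setminus 2}$ if $r=2$. Now $L_1^*=L_1^+A_1$ and $L_r=A_r(L_r^+)^*$, and each $A_J^+$ is a norm limit of polynomials in $A_J$. Hence $M$ is uniformly compact.

On a leaf, for $w\perp\ker L$, the identity $1=M+QL+\Pi$ gives $\|w\|\le\|Mw\|+C\|Lw\|$. On a subspace of bounded codimension we have $\|Mw\|\le\|w\|/2$. The lemma follows. ∎

**Lemma 6:** There is $D\subset D_0$ of positive measure such that every $L_{I,D}$ has closed range.

*Proof:* We treat the sets $I$ in order of cardinality. Suppose that $D$ works for all sets preceding $I$. By Lemma 4, sufficiently thick subsets of $D$ also work for them. We find such a subset that works for $I$. Write $|Z|_y$ for the measure of $Z$ on the $I$-leaf $y$.

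*Step 1: A monotone count.* Take $c,r_0$ from Lemma 5. For almost every $y$, choose measurably
$$a=a(y)\in\{c^2\,1000^{-j}:1\le j\le r_0+1\}$$
so that $A_D$ has no spectrum in $[a/100,2a]$ on that leaf. Fix $\delta>0$ sufficiently small in terms of $c$, $r_0$ and the earlier gaps. By Lemma 4(b), $A_B$ has no spectrum in $[a/64,a]$ whenever $B$ is $3\delta$-thick in $D$ on the leaf. Let $V(B)$ be the spectral subspace of $L_B^*L_B$ for $(0,a)$, and put $\mu_y(B)=\dim V(B)$.

Let $B'\subset B$ be two such sets, and let $w\in V(B')$ be a unit vector. Lemma 4(a) gives $w\perp\ker L_B$ and
$$\|L_Bw\|\le\sqrt a/8+C\sqrt\delta\le\sqrt a/2 .$$
The projection of $w$ onto $V(B)$ therefore has norm at least $1/2$. Hence
$$\mu_y(B')\le\mu_y(B)\le r_0 .$$
If the two dimensions agree, the projection is invertible. Passing to its adjoint gives
$$\operatorname{dist}(w,\ker L_{B'})\ge\|w\|/2\qquad(w\in V(B)).\tag{2}$$

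*Step 2: A stable count gives a stable gap.* Let $B$ be $\delta$-thick in $D$, and let $\beta>0$. Call $y$ *stable* if $\mu_y(B')=\mu_y(B)$ for all $B'\subset B$ that are $3\delta$-thick in $D$ on the leaf and satisfy $|B\setminus B'|_y\le\beta$. Choose $\beta'\in(0,\delta]$ with $\beta'(1+C_\delta/\delta)\le\beta$.

We claim that on a stable leaf the gaps of $L_{B'}$ are bounded away from zero, over all $B'\subset B$ that are $2\delta$-thick in $D$ and satisfy $|B\setminus B'|_y\le\beta'$.

Otherwise there are such sets $B_l$ and unit vectors $w_l\in V(B_l)$ with $L_{B_l}w_l\to0$. Pass to a subsequence with $1_{B_l}\to\rho$ weak-$*$ on the leaf. The subset $Z=\{z\in B:\rho(z)<1-\delta\}$ of the leaf has measure at most $\beta'/\delta$. Apply Lemma 3 with $I$ and $\delta$, and put $B_l'=B_l\setminus Z^*$. These sets are $3\delta$-thick in $D$, and $|B\setminus B_l'|_y\le\beta$. Stability and (2) give
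$$\operatorname{dist}(w_l,\ker L_{B_l'})\ge1/2.\tag{3}$$
The weak limit $\rho'$ of $1_{B_l'}$ is at least $1-\delta$ on $B\setminus Z^*$ and vanishes elsewhere.

From now on take limits along a fixed free ultrafilter. For a vector $v$ of unknowns, let $u_l$ be the component of $w_l-v$ orthogonal to $\ker L_{B_l'}$. Let $u$ be its weak limit, and put $\epsilon(v)=\lim\|u_l\|$. By Lemma 4(a),
$$L_Du_l=-1_{B_l'}L_Dv+h_l,\qquad\lim\|h_l\|\le C\sqrt\delta\,\epsilon(v).$$
It follows that
$$\int\rho'|L_Dv|^2\le C\epsilon(v)^2.\tag{4}$$
Consequently
$$\lim\|(1_{B_l'}-\rho')L_Dv\|^2=\int\rho'(1-\rho')|L_Dv|^2\le C\delta\,\epsilon(v)^2,$$
and so $\lim\|L_D(u_l-u)\|\le C\sqrt\delta\,\epsilon(v)$.

The vectors $u_l-u$ are orthogonal to $\ker L_D$ and tend weakly to zero. Their components in the finite-dimensional space of Lemma 5 therefore tend to zero. Hence, as $\delta$ is small,
$$\epsilon(v+u)\le\lim\|u_l-u\|\le Cc^{-1}\sqrt\delta\,\epsilon(v)\le\epsilon(v)/2 .$$
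Also $\|u\|\le\epsilon(v)$, and $\epsilon$ is $1$-Lipschitz. Iteration thus produces $v$ with $\epsilon(v)=0$. By (4), $L_Dv=0$ on $B\setminus Z^*$, so $v\in\ker L_{B_l'}$ for every $l$. Then (3) gives $\epsilon(v)\ge1/2$, a contradiction.

*Step 3: Making most leaves stable.* Now let $*$ denote the operation of Lemma 3 for $\{1,\dots,m\}$ and $\delta$. Put
$$\Psi(Z)=\int_{y_I(\Omega)}\Big(\mu_y(D\setminus Z^*)+\frac{|Z|_y}{2\beta}\Big)dy .$$
Choose $Z$ with $\Psi(Z)\le\inf\Psi+\eta$, where $0<\eta<1$, and let $B=D\setminus Z^*$. Comparison with the empty set gives $|Z|\le C\beta$. We fix $\beta$ so small that $|B|>|D|/2$ for every such $\eta$.

Let $Y_0$ be the set of unstable leaves. On each of them select a set $B'$ witnessing instability. The conditions involved are Borel in $y$ and in $1_{B'}\in L^2(d\tau_I)$, since $\mu_y(B')$ is the trace of a spectral projection. Measurable selection therefore applies. The same observation shows that the lower bound in Step 2 is measurable in $y$.

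Add the sets $B\setminus B'$ to $Z$. By monotonicity, $\mu_y$ drops by at least one on $Y_0$ and increases nowhere. So $\Psi$ drops by at least $|Y_0|/2$, which gives $|Y_0|\le2\eta$.

By Step 2 there are $c'>0$ and a Borel set $Y\supset Y_0$ with $|Y|\le3\eta$, outside which the lower bound is at least $c'$. Apply Lemma 3 to $y_I^{-1}(Y)$, with $\{1,\dots,m\}$ and with $\beta'$ in place of $\delta$. Remove the resulting set from $B$.

If $\eta$ was chosen small in terms of $\beta'$, the remainder has positive measure. It is $2\delta$-thick in $D$. Every leaf that meets it lies outside $Y$ and has lost at most $\beta'$ from $B$. Its gap is therefore at least $c'$. ∎

Fix $D$ from Lemma 6. For $\nu=1,2,\dots$, choose smooth functions $0\le\rho_\nu\le1$ supported in a fixed compact set $\Omega'\subset\Omega$. Apply Lemma 3 to $Z_\nu=\{\rho_\nu\ne1_D\}$, with all indices and $\delta=1/\nu$. Put
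$$G_\nu=\Omega\setminus Z_\nu^*,\qquad D_\nu=D\cap G_\nu .$$
We choose $\rho_\nu$ with $Z_\nu$ so small that $|D_\nu|>0$.

The points of $G_\nu$ having a neighborhood that meets $G_\nu$ in a null set form a null set. We add them to $Z_\nu$, which changes $G_\nu$ only by a null set. The supremum and the essential supremum then agree for continuous functions on $G_\nu$.

By Lemma 4, for large $\nu$ all the $A_{I,D_\nu}$ have spectrum in one set $\Sigma=\{0\}\cup[\gamma,\gamma']$ with $\gamma>0$.

For a linear operator $R$ on the complex Lipschitz functions on $G_\nu$, let $\|R\|_*$ be the infimum of the numbers $b$ for which, with some constant $C$,
$$\|Rg\|_\infty\le b\|g\|_\infty,\qquad\operatorname{Lip}(Rg)\le b\operatorname{Lip}(g)+C\|g\|_\infty .$$
This norm is submultiplicative. Take the sequences $R=(R_\nu)$ bounded in it, with the seminorm $\|R\|_*=\limsup\|R_\nu\|_*$. Dividing by null sequences and completing gives a Banach algebra $\mathfrak B$. We write $\|R\|_\infty$ for the corresponding seminorm defined by the first inequality alone.

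An element of $\mathfrak B$ has *type $\omega$* if
$$R_\nu g(z)=\int\kappa_\nu(z,s)\,(\operatorname{ext}g)(\Phi^\omega(z,s))\,ds .\tag{5}$$
Here the $\kappa_\nu$ are Lipschitz, are bounded uniformly in $\nu$, and vanish unless the whole path lies in $\Omega'$. Their Lipschitz constants may depend on $\nu$. Let $\mathcal K_I$ be the closure of the elements of type $(I)$. Let $R_\nu^\flat$ denote (5) with extension by zero in place of $\operatorname{ext}$.

**Lemma 7:**

(a) For $R$ of any type, $\|(R_\nu-R_\nu^\flat)g\|_\infty\le(C/\nu)\|g\|_\infty$.

(b) If $(J_1,\dots,J_l)$ is full with union $I$, then $\mathcal K_{J_1}\cdots\mathcal K_{J_l}\subset\mathcal K_I$.

(c) On $\mathcal K_I$ we have $\|R\|_*\le C\|R\|_\infty$.

*Proof:* For $z\in G_\nu$, the paths of length $l$ that stay in $\Omega$ but leave $G_\nu$ have parameter measure at most $l/\nu$. This follows from Lemma 3 by considering the first exit, and it proves (a).

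Subtract (5) at two nearby points. The variation of $\kappa_\nu$ contributes only a multiple of $\|g\|_\infty$ to the Lipschitz constant, as do pairs of distant points. Hence
$$\|R\|_*\le C_\omega\limsup_\nu\ \sup_{z\in G_\nu}\int|\kappa_\nu(z,s)|\,ds .\tag{6}$$
For type $(I)$, test $R_\nu$ on Lipschitz approximations to the conjugate phase of $\kappa_\nu(z,\cdot)$ on the leaf. This bounds the integral in (6) by $\|R_\nu\|_\infty+C/\nu$, and proves (c).

For (b), let $R,R'$ have types $\omega,\omega'$. Formula (5) extends $R'_\nu g$ to $\mathbb R^n$. The difference $h$ between this extension and $\operatorname{ext}R'_\nu g$ vanishes on $G_\nu$ and satisfies
$$\|h\|_\infty\le C\|g\|_\infty,\qquad\operatorname{Lip}(h)\le C\operatorname{Lip}(g)+C_\nu\|g\|_\infty .$$
For nearby $z,z'\in G_\nu$, both $h(\Phi^\omega(z,s))$ and $h(\Phi^\omega(z',s))$ vanish on the support of $\kappa_\nu(z,\cdot)$, apart from a set of measure $C/\nu$. So the contribution of $h$ has $\|\cdot\|_*$-norm $O(1/\nu)$. Thus $RR'$ has type $\omega\omega'$, with the product kernel.

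If a word is full and has length at most $n^{m+1}$, split its kernel with the function $\chi$ of Lemma 2(a). One part has type $(I)$, and the other is arbitrarily small by (6). Longer full words reduce to this case by Lemma 2(b). ∎

Write Lebesgue measure in the $i$th chart as $j_i\,dT_i\,d\tau_i$. Define $\mathbf A_i\in\mathcal K_{\{i\}}$ by
$$\mathbf A_{i,\nu}g=\rho_\nu p_i\,E_{\{i\}}(j_i\rho_\nu p_i\operatorname{ext}g),$$
and put $\mathbf A_I=\sum_{i\in I}\mathbf A_i$. Then $\mathbf A_{I,\nu}^\flat$ is $A_{I,D_\nu}$, extended by zero to $L^2(G_\nu)$.

**Lemma 8:** The spectrum of $\mathbf A_I$ in $\mathfrak B$ lies in $\Sigma$.

*Proof:* Fix $\zeta\notin\Sigma$. We show by induction that $\zeta-\mathbf A_I$ has a left inverse in the unital algebra $\mathfrak A_I$ generated by the $\mathcal K_J$ with $J\subset I$. The empty set, with $\mathbf A_\emptyset=0$, starts the induction.

Let $R_j$ be the left inverse for $I\setminus j$. Then $R_j\mathbf A_j=1-R_j(\zeta-\mathbf A_I)$. The set $1+\mathfrak A_I(\zeta-\mathbf A_I)$ is closed under multiplication, so
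$$W=\Big(\prod_{j\in I}R_j\mathbf A_j\Big)^n=1-R(\zeta-\mathbf A_I)$$
for some $R\in\mathfrak A_I$. Every word in the expansion of $W$ is full, so $W\in\mathcal K_I$. Write $W=H+W'$, where $H$ has type $(I)$ and $\|W'\|_*<1$.

For any polynomial $p$ we have $Hp(\mathbf A_I)\in\mathcal K_I$. On almost every leaf, $p(\mathbf A^\flat_{I,\nu})$ has $L^2$ norm at most $\sup_\Sigma|p|$. Also $H_\nu^\flat$ maps $L^2$ of the leaf to $L^\infty$, with a uniform bound. Lemma 7(a,c) now gives
$$\|Hp(\mathbf A_I)\|_*\le C_H\sup_\Sigma|p| .$$
Let polynomials $p_l$ converge uniformly to $(\zeta-x)^{-1}$ on $\Sigma$. Then $Hp_l(\mathbf A_I)$ converges to some $H'\in\mathcal K_I$ with $H'(\zeta-\mathbf A_I)=H$. The required left inverse is $(1-W')^{-1}(R+H')$.

At a boundary point $\zeta$ of the spectrum, $\zeta-\mathbf A_I$ cannot have a left inverse. Since $\mathbb C\setminus\Sigma$ is connected and unbounded, the lemma follows. ∎

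**Proof of Theorem 1:** Let $\mathbf A=\mathbf A_{\{1,\dots,m\}}$. By Runge's theorem, there are polynomials $r$ with $r(0)=1$ that converge uniformly to $1$ near $0$ and to $0$ near $[\gamma,\gamma']$. By Lemma 8, the elements $r(\mathbf A)$ converge in $\mathfrak B$ to an idempotent.

Given a small $\eta>0$, we can therefore choose $r$, and then a large $\nu$, so that $P=r(\mathbf A_\nu)$ and $\Theta=P-P^2$ satisfy
$$\|P\|_*<C_1,\qquad\|\Theta\|_*<\eta,\qquad|r|<1/8\ \text{ on }[\gamma,\gamma'],$$
with $C_1$ independent of $\eta$. Since
$$\operatorname{Lip}(\Theta^lg)\le\eta^l\operatorname{Lip}(g)+Cl\eta^{l-1}\|g\|_\infty,$$
the series
$$e=P+\Big(P-\frac12\Big)\sum_{l\ge1}\binom{2l}{l}\Theta^l=\frac12+\Big(P-\frac12\Big)(1-4\Theta)^{-1/2}$$
converges as an operator on Lipschitz functions. It is idempotent, because $(2P-1)^2=1-4\Theta$.

Both $1-P$ and $\Theta$ are polynomial multiples of $\mathbf A_\nu$. Therefore
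$$g:=e(\rho_\nu S)=\rho_\nu S-\mathbf A_\nu h$$
for a Lipschitz function $h$ on $G_\nu$. We show that $g=0$.

Define $P^\flat,\Theta^\flat,e^\flat$ by the same formulas with $\mathbf A_\nu^\flat$. On $L^2(G_\nu)$, the operator $e^\flat$ is the orthogonal projection onto $\ker\mathbf A_\nu^\flat$. By (1), $g$ is an element of the range of $L_{D_\nu}$, extended by zero. Hence $e^\flat g=0$.

By Lemma 7(a), we may take $\nu$ so large that $P-P^\flat$ and $\Theta-\Theta^\flat$ have sup-norm operator bounds below $\eta$ on Lipschitz functions. The resulting bounds for $P^\flat$ and $\Theta^\flat$ extend to $L^\infty$. Indeed, every bounded function is an $L^2$ limit of Lipschitz functions with the same bound. Comparing the two series gives
$$\|g\|_\infty=\|eg-e^\flat g\|_\infty\le C_2\eta\|g\|_\infty,$$
where $C_2$ depends only on $C_1$. For small $\eta$ this forces $g=0$.

On $D_\nu$ we now have
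$$S=\sum_ip_i\,E_{\{i\}}(j_i\rho_\nu p_i\operatorname{ext}h).$$
The $i$th integral is a Lipschitz function of $T_i$. Taking real parts completes the proof. ∎

### 3.2 Theorem 2

**Key Idea for Proving Theorem 2:** Each gate is constant along a family of curves. Following Ostrowski [4], we differentiate along these curves until there are enough equations to eliminate the gate. Each differentiation introduces measurable derivatives of earlier functions. They enter linearly, so Theorem 1 replaces them with Lipschitz functions. The replacements need not be derivatives of the functions they came from. We use only the inputs on which they depend.

**Proof of Theorem 2:** Let $f=q_N$. Shrink $U$ so that the inputs of each gate have constant rank. Choose a maximal independent subfamily of these inputs, and complete it with coordinate functions to a submersion $T_j:U\to\mathbb R^{n-1}$. By the rank theorem, after further shrinking, $q_j=\varphi_j\circ T_j$ with $\varphi_j\in C^k$. Finally, replace $U$ by a small ball relatively compact in the set $U'$ of Theorem 1.

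Call $g\circ T_i$, with $g$ Lipschitz, a *parameter of index $i$*. Since $k\ge2$, the functions $(\partial_a\varphi_i)\circ T_i$ are parameters, which we call *basic*. By the chain rule, the entries of $dT_j$ are integer polynomials in basic parameters of index less than $j$. The same holds for the cross product $V_j$ of the rows of $dT_j$. This field vanishes nowhere and annihilates every parameter of index $j$.

We prove the following statement for $j=N,N-1,\dots,0$.

**(H$_j$)** There are an order $K_j$ and a finite list $u$ of parameters of index at most $j$ such that, for $z$ in a set of positive measure, the numbers $(\partial^\alpha f(z))_{|\alpha|\le K_j}$ are algebraically dependent over $\mathbb Q(u(z))$. Both $K_j$ and the length of the list are bounded in terms of $n$ and $N$.

Statement (H$_N$) holds because $f$ is itself a parameter. Assume (H$_j$) with $j\ge1$. Let $v=(v_1,\dots,v_b)$ be the listed parameters of index $j$. Let $u^{(0)}$ consist of the others, together with all basic parameters of index less than $j$.

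At each point $z$ of the set, take the least order $\kappa\le K_j$ at which a dependence occurs, and a relation of least degree at that order. Clearing denominators gives an integer polynomial $R_0$ with
$$R_0\big((\partial^\alpha f)_{|\alpha|\le\kappa},u^{(0)},v\big)=0$$
at $z$. Write $f_\alpha$ for the variable that stands for $\partial^\alpha f$. By minimality, the symbol
$$\sigma(\xi)=\sum_{|\alpha|=\kappa}\frac{\partial R_0}{\partial f_\alpha}\,\xi^\alpha$$
is nonzero at $z$. There are countably many choices of $\kappa$ and $R_0$, so one choice works on a set of positive measure.

Suppose that we have a relation $R_l=0$ of order $\kappa+l$, with parameters $u^{(l)}$ and $v$, on a set of positive measure. Its left side is Lipschitz, so its gradient vanishes almost everywhere on that set. The chain rule holds almost everywhere, because submersions pull null sets back to null sets. Differentiating along $V_j$ gives
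$$\sum_\alpha\frac{\partial R_l}{\partial f_\alpha}\,V_j\cdot\nabla\partial^\alpha f+\sum_{u=g\circ T_i\,\in\,u^{(l)}}\ \sum_{a=1}^{n-1}\frac{\partial R_l}{\partial u}\,(V_j\cdot\nabla T_{i,a})\,\big((\partial_ag)\circ T_i\big)=0 .$$

This has the form (1), with the measurable functions $\partial_ag$ as unknowns. Theorem 1 replaces them with Lipschitz functions on a subset of positive measure. We add the resulting parameters, all of index less than $j$, to form $u^{(l+1)}$.

We obtain an integer polynomial relation $R_{l+1}=0$ of order $\kappa+l+1$, with the same list $v$. Its top-order symbol is that of $R_l$ multiplied by $V_j\cdot\xi$. The list $u^{(l+1)}$ is at most $n$ times as long as $u^{(l)}$.

After $b$ steps, the relations $R_0,\dots,R_b$ hold on a common set of positive measure. They have distinct orders and nonzero symbols $\sigma(\xi)(V_j\cdot\xi)^l$. Their gradients in the variables $f_\alpha$ are therefore linearly independent.

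Let $a_0$ be the number of multi-indices with $|\alpha|\le\kappa+b$. Apply the Jacobian criterion over $\mathbb Q(u^{(b)}(z))$. The corresponding derivatives of $f$, together with $v(z)$, have transcendence degree at most
$$(a_0+b)-(b+1)=a_0-1 .$$
So these derivatives are algebraically dependent. This proves (H$_{j-1}$) with $K_{j-1}=K_j+b$.

Statement (H$_0$) gives a dependence over $\mathbb Q$ on a set of positive measure. By countability, one nonzero integer polynomial works on a subset of positive measure. ∎

### 3.3 Theorem 3

**Key Idea for Proving Theorem 3:** For an entire function, the equation of Theorem 2 holds everywhere. At the origin it becomes an algebraic relation among Taylor coefficients.

**Proof of Theorem 3:** The derivatives $\partial^\alpha F(0)=e^{1/\sqrt{\pi_\alpha}}$ are bounded, so $F$ is entire. The algebraic numbers $1/\sqrt{\pi_\alpha}$ are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem [16], their exponentials are algebraically independent over $\mathbb Q$.

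Let $f$ be $F$, or one of its Taylor polynomials of degree at least $K=K(n,N)$. Suppose that $f$ has a representation of size at most $N$ on an open set. By Theorem 2, the entire function $P((\partial^\alpha f)_{|\alpha|\le K})$ vanishes on a set of positive measure in $\mathbb R^n$. Hence it vanishes identically. Evaluation at the origin contradicts algebraic independence. For $f=F$, this applies to every $N$. ∎

**Corollary 1:** Fix a ball, a size $N$ and a bound $M$. Consider the superpositions of size at most $N$ whose gates are $C^n$ on $\mathbb R^{n-1}$, with all derivatives of order at most $n$ bounded by $M$. Their uniform distance from $F$ on the ball is bounded away from zero.

*Proof:* Otherwise, take a sequence of such superpositions with errors tending to zero and a common wiring. By the Arzelà–Ascoli theorem, a subsequence of the gates converges locally in $C^{n-1}$. The limit represents $F$, contrary to Theorem 3. ∎

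## 4. Discussions and Conclusion

The third theorem limits what the construction in [1] can achieve. Kolmogorov's theorem supplies a fixed arrangement of univariate modules, but even for an entire target these modules cannot always be taken in $C^{n-1}$. Adding layers does not help, nor does passing to quadratic neurons or to arbitrary $C^{n-1}$ gates with $n-1$ inputs. ReLU units are also covered, since each acts as the identity or as zero on a smaller open set. Even for polynomial targets, no fixed size suffices.

The second theorem shows that the differential constraints found by Hilbert and Ostrowski do not require infinitely smooth gates. The number of derivatives needed depends only on the dimension, although the order of the resulting equation grows with the network.

Two limitations remain. First, we do not reach $C^1$ gates. Two derivatives make the rough terms enter linearly, and $n-1$ derivatives provide the brackets in Lemmas 1 and 2. Second, our bound on $K(n,N)$ grows very quickly, so the lower bound on network size for polynomials grows very slowly.

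In conclusion, for every $r\ge2$ there is an explicit entire function of $r+1$ variables that cannot be assembled from $C^r$ functions of $r$ variables, at any size or depth.
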